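# Short Proofs for Minimum-Cost EFx Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deltl (2026) studied the problem of finding a cheapest EFx allocation among agents who share one additive valuation. She showed that it is NP-hard for two agents and, unless P = NP, cannot be approximated in polynomial time within any constant factor. We obtain both statements from one short reduction from Partition. It has two agents, only two items carry a cost, and its soundness is a single chain of inequalities. We also give short proofs of the accompanying results. For additive costs, these are a polynomial kernel in the number of items and a pseudo-polynomial algorithm for a fixed number of agents. For costs proportional to value, they are the hardness results and the algorithm for a fixed number of item types.

## 1 Introduction

A planner who divides goods fairly often has to pay for delivering them, and the price depends on who receives what. Deltl [3] models this by asking for the cheapest allocation that is *envy-free up to any item (EFx)*.

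The difficulty of this problem has a short explanation. An agent who holds a worthless item cannot be envied in an EFx allocation, because removing that item changes nothing. Costs can force a worthless item on each of two agents. If they share a valuation, they must then split the total value exactly in half.

### 1.1 Related work

EFx is due to Caragiannis et al. [2]. Plaut and Roughgarden [10] showed that EFx allocations exist for identical valuations, and can be found in polynomial time if the valuation is additive. The only earlier proofs we know of the results below are those of Deltl [3].

The ingredients of our main reduction are not new. Deltl uses one zero-valued item for NP-hardness and two for inapproximability, and our instance is a pared-down version of her second construction. Li, Sun and Xing [9] use zero-cost chores to force exact equality under equitability up to any item. They deduce unbounded inapproximability in their model, where agents evaluate chores differently. Hsu and King [7] reduce Partition to fair orientation of chores by attaching one private chore to each of two agents.

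Aziz et al. [1] give dynamic programs for optimizing welfare over fair allocations. Handing out items by decreasing value is a standard route to EFx [10]. Like [3], our kernel compresses numbers by the method of Frank and Tardos [5]; see Etscheid et al. [4] for this use of it.

### 1.2 Our Contributions

We study the following problem from [3].

> **minCost-EFx Allocation**
>
> **Input:** Agents $a_1,\dots,a_n$, a set $M$ of $m\ge1$ items, a common additive valuation $v$, and a cost function $c_i$ for each agent $a_i$. Values and costs are nonnegative integers.
>
> **Find:** Among all EFx allocations $(X_1,\dots,X_n)$, one with least total cost $\sum_i c_i(X_i)$.

No single statement of [3] is labelled as the main theorem. We take it to be the intractability of this problem: NP-hardness for two agents and inapproximability within every constant factor (Theorems 1 and 8 there).

The original proof consists of three reductions. The first gives NP-hardness. The second shows that an auxiliary partition problem, with restricted weights and equal cardinalities, is hard. The third turns that problem into an instance with three agents, which is analyzed by cases.

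Our Theorem 1 replaces all three by one reduction. It applies the EFx conditions of the two zero-valued items against each other. This removes the auxiliary problem, the third agent, that agent's special item and the case analysis. It also shows that inapproximability holds already for two agents.

We then reprove the other principal results of [3]. Theorem 1 does not depend on them, and none of our proofs uses a result of [3].

| Result in [3] | Here | Costs | What changes |
|---|---|---|---|
| Theorems 1, 8 | **Theorem 1** | additive | one reduction replaces three |
| Lemma 4, Corollary 2 | Theorem 3 | additive | one rule replaces two; $m^2$ agents instead of $m^3$ |
| Theorem 5 | Theorem 4 | additive | shortest paths replace two coupled tables |
| Theorems 9, 10, Corollary 4 | Theorem 5 | restricted | one reduction replaces two |
| Theorem 11 | Theorem 6 | restricted | no designated agent, which saves a factor $n$ |
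| Theorem 13 | Theorem 7 | restricted | same gadget, without the auxiliary problem |

Hardness for additive costs implies hardness for arbitrary costs. The kernel and the pseudo-polynomial algorithm assume additive costs, as their proofs in [3] do. We do not address the side remark in [3] on non-identical valuations, which lie outside the problem above.

## 2 Preliminaries

An *allocation* is a partition $(X_1,\dots,X_n)$ of $M$ into possibly empty bundles. A set function is *additive* if its value on a set is the sum of its values on the elements.

*Fairness.* An allocation is *EFx* if
$$v(X_i)\ge v(X_j\setminus\{x\})\qquad\text{for all } i,j \text{ and all } x\in X_j .$$
As in [3], the removed item may have value zero.

Let $v^-(X)=\max_{x\in X}v(X\setminus\{x\})$, with $v^-(\emptyset)=0$. We call $\mu$ a *threshold* of an allocation if
$$v^-(X_i)\le\mu\le v(X_i)\qquad\text{for all } i .$$
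EFx says precisely that $\max_j v^-(X_j)\le\min_i v(X_i)$. This gives the following restatement, which also underlies the item-type algorithm of [3].

**Observation 1.** *An allocation is EFx if and only if it has a threshold. In that case $\min_i v(X_i)$ is a threshold.*

*Complexity.* OPT denotes the least cost of an EFx allocation. The decision version asks whether $\mathrm{OPT}\le k$ for a given integer $k$. A *polynomial kernel* in $m$ is a polynomial-time algorithm that turns any instance of the decision version into an equivalent one of size $m^{O(1)}$. Explicit running times count arithmetic operations.

## 3 General Cost Functions

### 3.1 NP-hardness and Hardness of Approximation

**Theorem 1.** *Fix $\rho\ge1$. For minCost-EFx Allocation with two agents and additive costs, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}>2\rho$. Hence the problem is NP-hard for two agents, and it has no polynomial-time $\rho$-approximation unless P = NP.*

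We reduce from the following NP-hard problem [6].

> **Partition**
>
> **Input:** Positive integers $s_1,\dots,s_r$ with total $2T$.
>
> **Question:** Can they be split into two groups, each of sum $T$?

*Proof.* **Construction:** For each $j$, create an item of value $s_j$ that costs nothing for either agent. Add two items $z_1,z_2$ of value $0$. Item $z_i$ costs $1$ for agent $a_i$ and $\lfloor2\rho\rfloor+1$ for the other agent.

**Completeness:** Given two groups of sum $T$, give $a_i$ the $i$-th group and $z_i$. Both bundles have value $T$, so the allocation is EFx. It costs $2$.

**Soundness:** An EFx allocation of cost at most $2\rho$ must have $z_1\in X_1$ and $z_2\in X_2$. Therefore
$$v(X_1)\ \ge\ v(X_2\setminus\{z_2\})\ =\ v(X_2)\ \ge\ v(X_1\setminus\{z_1\})\ =\ v(X_1).$$
Both bundles thus have value $T$, which solves the Partition instance.

In particular, a $\rho$-approximation returns an allocation of cost at most $2\rho$ exactly on the yes-instances. ∎

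This is the whole proof of the main theorem.

**Remark 1.** Neither the number of agents nor the number of items carrying a cost can be lowered, unless P = NP. One agent is trivial. If only one item carries a cost, compute any EFx allocation [10] and permute the bundles so that this item goes to its cheapest agent.

**Remark 2.** Zero values are not essential. With $v(z_1)=v(z_2)=1$, the same two EFx conditions give $|v(X_1)-v(X_2)|\le1$. The total $2T+2$ is even, so the two values are again equal.

### 3.2 Parameterized Complexity

When there are at least as many agents as items, EFx takes a simple form.

**Lemma 2.** *Let $n\ge m$. An allocation is EFx if and only if every item of positive value is alone in its bundle.*

*Proof.* If the condition holds, then $0$ is a threshold. Otherwise a positive item shares its bundle with another item $y$. At most $m-1$ bundles are then nonempty, so some agent has nothing. She envies that bundle even after $y$ is removed. ∎

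If moreover all values are positive, the EFx allocations are exactly the matchings of all items to distinct agents. A minimum-cost matching then solves the problem, which is Theorem 3 of [3].

**Theorem 3.** *With additive costs, minCost-EFx Allocation has a polynomial kernel in $m$ with at most $m^2$ agents.*

We use the theorem of Frank and Tardos [5]. Given $w\in\mathbb Q^d$ and a positive integer $N$, one can compute in polynomial time a vector $w'\in\mathbb Z^d$ with $\|w'\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $\langle w,b\rangle$ and $\langle w',b\rangle$ have the same sign for every $b\in\mathbb Z^d$ with $\|b\|_1\le N-1$.

*Proof.* **Construction:** If $n\le m^2$, keep all agents and go directly to the encoding step. Otherwise, for each item $x$ choose a set $A_x$ of $m$ agents with the lowest costs for $x$. Keep only $A'=\bigcup_x A_x$, so that $m\le|A'|\le m^2$.

**Correctness:** Lemma 2 applies to both instances. Hence an EFx allocation to $A'$ stays EFx when the deleted agents return with empty bundles.

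Conversely, take an EFx allocation of the original instance, and suppose that an item $x$ is held outside $A_x$. There are only $m-1$ other items, so some agent of $A_x$ has nothing. Move $x$ to that agent. The cost does not increase and positive items remain alone, so the allocation stays EFx. After at most $m$ moves, only agents of $A'$ hold items.

**Encoding:** List the values, the remaining costs and $k$ in one vector of dimension $d\le m^3+m+1$. Apply the Frank–Tardos theorem with $N=m+2$. Nonnegativity of an entry, each EFx inequality, and the budget inequality of any allocation are sign conditions with $\|b\|_1\le m+1$. All of them are preserved, and each new number has $O(d^3)$ bits. ∎

**Theorem 4.** *With additive costs, an optimal allocation can be found in $O\big(n(m+1)(v(M)+1)^n\big)$ time.*

*Proof.* **Construction:** Sort the items so that $v(x_1)\ge\dots\ge v(x_m)$, and put $V=v(M)$. For each $\mu\in\{0,\dots,V\}$, build a layered directed graph as follows.

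- The vertices are the pairs $(t,\mathbf y)$, where $0\le t\le m$ and $\mathbf y\in\mathbb Z_{\ge0}^n$ has coordinate sum $v(x_1)+\dots+v(x_t)$.
- For $1\le t\le m$ and each $i$ with $y_i\le\mu$, an arc of length $c_i(x_t)$ leads from $(t-1,\mathbf y)$ to $(t,\mathbf y+v(x_t)\mathbf e_i)$. It stands for giving $x_t$ to $a_i$. Parallel arcs are allowed.

Find a shortest path from $(0,\mathbf 0)$ to a vertex $(m,\mathbf y)$ with $\min_i y_i\ge\mu$, if there is one. Return the best path over all $\mu$.

**Correctness:** The last item an agent receives is a least valuable item of her bundle. So if $X_i$ is nonempty, $v^-(X_i)$ is the value that $a_i$ holds just before her last item arrives. Hence $v^-(X_i)\le\mu$ holds for all $i$ exactly when every item goes to an agent whose current value is at most $\mu$.

The paths considered are therefore exactly the allocations with threshold $\mu$, and length equals cost. Observation 1 completes the argument.

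**Running time:** Within a layer, $n-1$ coordinates determine the last one. Each of the $V+1$ acyclic graphs thus has at most $(m+1)(V+1)^{n-1}$ vertices, and each vertex takes $O(n)$ time. ∎

**Remark 3.** It matters that $\mu$ is fixed in advance. The recurrence printed in [3, Lemma 7] tests each agent's requirement separately, and different tests may rely on different completions. It accepts the three bundles with values $\{5,5\},\{3,3\},\{2,2\}$, which are not EFx. Theorem 4 shows that the running time claimed there can nevertheless be achieved.

## 4 Restricted Cost Functions

In this section $c_i(X)=\alpha_i\,v(X)$ for nonnegative integers $\alpha_i$.

### 4.1 NP-hardness

**Theorem 5.** *With restricted costs, minCost-EFx Allocation is NP-hard for two agents. If $n$ is part of the input and all numbers are written in unary, it is NP-hard, and W[1]-hard with parameter $n$.*

All three claims come from one reduction from the following problem.

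> **Tight Bin Packing**
>
> **Input:** Integers $n\ge2$ and $T\ge1$, and positive integers $s_1,\dots,s_r$ with total $nT$.
>
> **Question:** Can the $s_j$ be split into $n$ groups, each of sum $T$?

For $n=2$ this is Partition. With unary numbers it is NP-hard, since it contains 3-Partition [6]. Unary Bin Packing is W[1]-hard in the number of bins [8], and filling the spare capacity with items of size $1$ makes an instance tight.

*Proof.* **Construction:** Let $B=nT+1$ and $L=rB+T$. Create a *number item* of value $B+s_j$ for each $j$, and $(n-1)r+1$ *fillers* of value $B$. The total value is $nL+B$.

Take $n$ agents, with $\alpha_1=0$ and $\alpha_i=1$ for $i\ge2$. An allocation costs at most $k=(n-1)L$ exactly when $v(X_1)\ge L+B$. The construction keeps the parameter $n$. It takes polynomial time for binary input with $n=2$, and for unary input with any $n$.

**Completeness:** Give $a_i$ the number items of the $i$-th group. Add fillers until $a_1$ has $r+1$ items and everyone else has $r$; this uses all fillers. The bundle values are $L+B,L,\dots,L$. Every item has value at least $B$, so $L$ is a threshold.

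**Soundness:** Take an EFx allocation with $v(X_1)\ge L+B$. The number items together have value $rB+nT<L+B$, so $X_1$ contains a filler. Removing it shows that every other bundle has value at least $L$.

These $n$ lower bounds add up to $v(M)$, so all of them are equalities. Every bundle value is thus congruent to $T$ modulo $B$. The $s_j$ in a bundle have a sum in $[0,B-1]$ that is congruent to the bundle's value, so they sum to $T$. ∎

### 4.2 Parameterized Complexity

Two items have the same *type* if they have the same value.

**Theorem 6.** *With restricted costs and $\beta$ item types, an optimal allocation can be found in $O(n\,m^{3\beta})$ time.*

*Proof.* **Construction:** Describe a bundle by its vector $\mathbf z$ of type counts, and let $\mathbf m=(m_1,\dots,m_\beta)$ describe $M$. For each value $\mu$ attained by some bundle, set $F[0,\mathbf 0]=0$ and $F[0,\mathbf y]=\infty$ for $\mathbf y\ne\mathbf 0$. For $1\le i\le n$ and $\mathbf 0\le\mathbf y\le\mathbf m$, compute
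$$F[i,\mathbf y]=\min\big\{F[i-1,\mathbf y-\mathbf z]+\alpha_i v(\mathbf z)\ :\ \mathbf 0\le\mathbf z\le\mathbf y,\ \ v^-(\mathbf z)\le\mu\le v(\mathbf z)\big\},$$
where an empty minimum is $\infty$.

**Correctness:** The threshold condition concerns each bundle separately. By induction on $i$, the entry $F[i,\mathbf y]$ is the least cost of dividing $\mathbf y$ among $a_1,\dots,a_i$ with threshold $\mu$. By Observation 1, OPT is the minimum of $F[n,\mathbf m]$ over $\mu$. Backtracking recovers the allocation.

**Running time:** There are $Q=\prod_t(m_t+1)$ vectors. We have $Q=m+1$ if $\beta=1$, and $Q\le m^\beta$ otherwise. Tabulating $v$, $v^-$ and all differences takes $O(\beta Q^2)$ time, and $\beta\le Q$. Each of the at most $Q$ choices of $\mu$ then takes $O(nQ^2)$ time. ∎

### 4.3 Approximation

**Theorem 7.** *Fix $0<\varepsilon\le\frac13$. With restricted costs and three agents, minCost-EFx Allocation has no polynomial-time $(\frac43-\varepsilon)$-approximation unless P = NP.*

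We keep the two large items of [3, Theorem 13]. A similar pair is used by Prakash HV, Igarashi and Vaish [11]. Fillers let us start from plain Partition.

*Proof.* **Construction:** Choose an integer $q\ge1/(3\varepsilon)$, and let $B=2T+1$ and $L=qB+T$. The *small* items are one item of value $s_j$ for each $j$ and $2q$ fillers of value $B$. Each has value at most $B$, and their total is $2L$. Add two *large* items of value $L$, and set $(\alpha_1,\alpha_2,\alpha_3)=(0,1,1)$. An allocation costs $4L-v(X_1)$.

**Completeness:** In a yes-instance, give both large items to $a_1$. Give each other agent $q$ fillers and one group of sum $T$. Then $L$ is a threshold and the cost is $2L$.

**Soundness:** Take an EFx allocation in a no-instance. If $X_1$ held both large items, then $X_2$ and $X_3$ would each have value at least $L$, and hence exactly $L$. Reducing modulo $B$, the $s_j$ in $X_2$ would sum to $T$, a contradiction.

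So either $v(X_1)\le L$, or $X_1$ contains a small item. In the latter case EFx gives $4L\ge v(X_1)+2(v(X_1)-B)$. Either way $v(X_1)\le(4L+2B)/3$. Since $L>qB$, the cost is at least
$$\frac{8L-2B}{3}=\Big(\frac43-\frac{B}{3L}\Big)\,2L>\Big(\frac43-\varepsilon\Big)\,2L .$$
A $(\frac43-\varepsilon)$-approximation would therefore decide Partition. ∎

## 5 Discussion

For general costs, NP-hardness and inapproximability have the same cause: one forced worthless item per agent turns EFx into exact envy-freeness. Restricted costs cannot force such an item on anyone, since it is free for every agent. This is why Section 4 needs different instances. We do not determine whether $\frac43$ is the best possible approximation ratio for restricted costs.
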